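# How Long Collusion Survives Demand Learning in a Two-Price Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stern and Birge [2018] showed that firms with a known finite horizon can collude by remaining ignorant of demand. This paper determines how long they can collude when their sales teach them demand exponentially fast. The setting is their game with two prices and two demand scenarios, in which any price experiment reveals the scenario to everyone. We allow $N$ symmetric firms with conditionally i.i.d. sales, whose two distributions are distinct and mutually absolutely continuous with finite divergence. In the prisoner's dilemma scenario, we find the exact limiting share of a long horizon that collusion can fill. With private sales, the share over symmetric equilibria with public randomization is $(1-r/\rho)^+$. Here $r$ is an explicit large-deviation exponent and $\rho$ depends only on payoffs. With disclosed sales, the share over all subgame perfect equilibria is given by Spitzer's series for random walks. Neither share depends on the prior. Slow learning can therefore create collusion that is impossible without learning, and disclosure can either shorten or lengthen it.

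**Keywords:** Dynamic pricing, learning, collusion, reputation, disclosure, large deviations

## 1 Introduction

A firm that tests a new price learns about its market, but its rivals learn too. If what they learn is that undercutting pays, the test ends a profitable arrangement. Firms may therefore prefer to leave prices alone. Leaving prices alone does not keep them ignorant, however. Ordinary sales accumulate, and after enough periods each firm is nearly sure of the demand it faces. With a known last period, backward induction then seems ready to take over. How long can collusion last among firms that cannot avoid learning?

We study this question in the game of Stern and Birge [2018, Section 5]. In one demand scenario the current price is the equilibrium price. In the other it is the cooperative action of a prisoner's dilemma. Any experiment reveals the scenario publicly. Stern and Birge sustain collusion under a favorable prior, provided that each firm has a sufficiently large chance of learning nothing during the whole season. At any fixed positive rate of learning, that condition fails once the season is long.

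We show that lasting ignorance is unnecessary, and we identify what replaces it. We consider two models. Both have symmetric firms, conditionally i.i.d. sales and an arbitrary interior prior.

In the first model, sales are private. Firms that are convinced undercutting pays can imitate the exponentially rare firms whose sales have misled them. The result is a race between the rate $r$ at which misled firms disappear and the rate $\rho$ at which equilibrium play can build a reputation for being misled. Over symmetric equilibria with public randomization, collusion can fill the share $(1-r/\rho)^+$ of a long season and no more (Theorem 4.5). When this share is positive, collusion continues long after the true scenario has become approximate common knowledge.

In the second model, all sales are disclosed and no single observation is conclusive. There is nobody to imitate, but firms can make continued cooperation depend on a run of favorable sales. Over all subgame perfect equilibria, the collusive share is $d^*/(d^*+m)$ (Theorem 5.4). Here $m$, assumed finite, is the rate at which evidence accumulates. The constant $d^*$ is the fastest rate of favorable evidence that firms can demand without inviting a price cut.

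The two formulas can be compared directly. With Gaussian sales carrying a small amount of information $I$ per period, collusion loses a share of order $I$ under privacy and of order $\sqrt I$ under disclosure. With payoffs held fixed, disclosure reduces the share to zero in every large enough industry, whereas slow private learning leaves it bounded away from zero. When being undercut is very costly, the ranking can reverse.

## 2 Literature Review

The closest work is Stern and Birge [2018]. The two-scenario game and the idea that information leakage deters experiments are theirs. Their Proposition 5.1 treats uninformative sales, and their Theorem 5.2 treats sales that are either uninformative or conclusive. Both give sufficient conditions. We treat general sales distributions and prove matching upper and lower bounds.

Aghion et al. [1993] and Keller and Rady [2003] study equilibrium price experimentation in duopoly. Cooper et al. [2015] and Wu and Zeevi [2026] ask whether supracompetitive prices arise when sellers estimate models that omit their rivals. Our firms have a correct model and optimize exactly.

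Our first model uses the reputation mechanism of Kreps et al. [1982] and Kreps and Wilson [1982], in which randomization makes a small doubt grow geometrically. Neyman [1999] obtains cooperation from an exponentially small departure from common knowledge of the horizon. Here the horizon is known and there are no commitment types. The doubt is produced by sales, and its size is determined in equilibrium. The way in which rivals' behavior reinforces misleading evidence is related to the rational groupthink of Harel et al. [2021] and to learning in exit games (Murto and Välimäki [2011]). Cripps et al. [2008] give conditions for common learning. Wiseman [2005, 2012] proves folk theorems with learning over an infinite horizon, where unraveling does not arise.

Our second model shares with Bernheim and Dasgupta [1995] and Kamada and Kandori [2020] the idea that a small chance of continued interaction can support earlier cooperation. Its proof compares a monotone recursion with a traveling profile, a standard technique since Weinberger [1982]. Sugaya and Wolitzky [2018] show that privacy can help an infinitely lived cartel, and Wang and Ye [2026] study the disclosure of i.i.d. demand shocks. To our knowledge, neither duration formula appears in earlier work.

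## 3 Setup and Notation

There are $N\ge2$ firms and $T$ periods, without discounting. A scenario $\theta\in\{1,2\}$ is drawn once, with prior odds $o_0\in(0,\infty)$ in favor of scenario 1. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation given $\theta$.

In each period the firms simultaneously choose to *stay* at the current price or to *experiment* with the other price. Expected profits, net of the complete-information equilibrium profit, are as follows.

| Scenario 1 | All rivals stay | Some rival experiments |
|---|---|---|
| Stay | $0$ | $v$ |
| Experiment | $-u$ | $g$ |

| Scenario 2 | All rivals stay | Some rival experiments |
|---|---|---|
| Stay | $a$ | $-c$ |
| Experiment | $b$ | $0$ |

We assume $u,c>0$, $0<g<v$ and $0<a<b$. For $N=2$ these are the games of Stern and Birge, with $a=X-P_2$, $b=T_2-P_2$ and $c=P_2-S_2$ in their notation.

Any experiment publicly reveals $\theta$. Backward induction then gives every firm net profit zero in all later periods, so we treat the first experiment as ending the game. The *duration* $D$ is the number of periods before the first experiment, with $D=T$ if there is none.

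After a period in which all stay, firm $i$ observes sales $y_{it}$. Given $\theta$, sales are independent across firms and periods, with law $F_\theta$. Let $\ell=\log(dF_1/dF_2)$, which takes values in $[-\infty,\infty)$ under $F_2$. Sales are private in Model 1 and public in Model 2.

At the start of each period the firms also see an independent uniform draw from a public randomization device. An *equilibrium* is a Bayesian Nash equilibrium in which each firm acts optimally at every history where Bayes' rule determines its belief. It is *symmetric* if all firms use the same strategy.

**Definition.** A class of equilibria has *collusive share* $\alpha^*\in[0,1]$ if the following hold as $T\to\infty$:

i. for each $\alpha<\alpha^*$, some sequence of equilibria in the class has $\mathbb P_2(D\ge\alpha T)\to1$;

ii. for each $\alpha>\alpha^*$, $\mathbb P_2(D\ge\alpha T)\to0$ uniformly over the class.

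The largest limiting net profit per period in scenario 2 is then $a\alpha^*$.

Both models are analyzed through a hypothetical firm that knows $\theta=2$. Fix the strategies of a firm's rivals and a public history in period $t$ that is consistent with scenario 2. Let $q$ be the scenario-2 probability that all rivals stay in period $t$, given that they have stayed so far. Sales tell the informed firm nothing about its rivals' private sales, so its value $W_t$ depends only on the public history. It satisfies $W_{T+1}=0$ and

$$
W_t=\max\{bq,R\},\qquad R=q\,(a+\mathbb E_2W_{t+1})-c(1-q). \tag{3.1}
$$

Clearly $0\le W_t\le\bar W:=aT+b$. The informed firm's gain from staying is $\Gamma:=R-bq$.

Now consider an actual firm with posterior odds $o$. For any plan that begins by staying, let $\Delta_\theta$ be its expected payoff in scenario $\theta$ minus that of experimenting immediately. By conditional independence, $\Delta_\theta$ does not depend on the firm's past private sales. Define

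$$
G(o)=\sup_{\text{plans}}\,(o\Delta_1+\Delta_2).
$$

Staying is optimal when $G(o)\ge0$, and experimenting is optimal when $G(o)\le0$.

**Lemma 3.1.** The function $G$ is nondecreasing, and $\Gamma\le G(o)\le\Gamma+(u+v)o$. A firm strictly prefers to stay whenever its odds, finite or infinite, exceed
$$K:=\frac{b+c}{\min\{u,\,v-g\}}.$$

*Proof.* Consider scenario 1. If a rival experiments now, staying earns $v$ instead of $g$. Otherwise experimenting earns $-u$, the lowest possible payoff. All payoffs lie in $[-u,v]$, so every plan has $0\le\Delta_1\le u+v$. The supremum of $\Delta_2$ is $\Gamma$, which proves the first sentence. The plan of never experimenting has $\Delta_1\ge\min\{u,v-g\}$ and $\Delta_2\ge-(b+c)$, which proves the second. □

The case without learning is a useful benchmark.

**Proposition 3.2.** If $F_1=F_2$ and $o_0<\min\{b-a,c\}/(u+v)$, then $D=0$ in every equilibrium.

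*Proof.* The odds remain $o_0$ on the equilibrium path. We show by backward induction that all firms experiment at every history on that path. If all stayed with positive probability, then $W_{t+1}=0$ by induction. Hence $\Gamma\le-\min\{b-a,c\}$ and $G(o_0)<0$, a contradiction. Some firm therefore experiments surely. Its rivals have $\Gamma=-c$, so they experiment too. □

From now on we assume

$$
F_1\ne F_2\qquad\text{and}\qquad F_2(\ell\ge0)>0. \tag{3.2}
$$

The second condition holds whenever $F_1$ and $F_2$ are mutually absolutely continuous, since then $\mathbb E_2e^\ell=1$. It also holds for the signals of Stern and Birge. For $s>0$, put

$$\psi(s)=\log\mathbb E_2e^{s\ell}.$$

By the Cauchy–Schwarz inequality, $\psi(1/2)<0$.

## 4 Model 1: Collusion with private sales

Let $n=N-1$, and let $\Lambda_t$ be the sum of $\ell$ over a firm's first $t$ sales observations. Given the device draws, let $S^\theta_{i,t}$ be the probability in scenario $\theta$ that firm $i$'s strategy stays through period $t$. Let $Q^\theta_{i,t}=\prod_{j\ne i}S^\theta_{j,t}$. In period $t$, firm $i$ has

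$$
o=o_0\,e^{\Lambda_{t-1}}\,\frac{Q^1_{i,t-1}}{Q^2_{i,t-1}},\qquad q=\frac{Q^2_{i,t}}{Q^2_{i,t-1}}. \tag{4.1}
$$

We drop the index $i$ for symmetric profiles.

### 4.1 Measuring Reputation and Learning

Let $q^*$ be the unique root in $(0,1)$ of

$$
q(a+bq)-c(1-q)=bq. \tag{4.2}
$$

It exists and is unique because the difference of the two sides is a quadratic equal to $-c$ at $0$ and to $a$ at $1$. If rivals stay with probability $q^*$ in each period, the informed firm is indifferent between experimenting now and next period. Equation (4.2) implies $bq^*>b-a$. Define

$$
\rho=-\log q^*,\qquad r=\sup_{s>0}\frac{-n\,\psi(s)}{1+ns}. \tag{4.3}
$$

By (3.2), $0<r<\infty$.

The exponent $r$ reflects a feedback. Suppose that the rivals all stay with probability $e^{-rt}$ in scenario 2, and almost surely in scenario 1. By (4.1), a firm that sees them stay favors scenario 1 as long as $\Lambda_t$ is above roughly $-rt$. Formula (4.3) selects the rate at which the chance that all $n$ rivals have such sales is again about $e^{-rt}$.

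### 4.2 Conditions for Lasting Collusion

Fix a period $\tau$. The *trimming rule* is the following strategy. The firm stays before $\tau$. In each period $t\ge\tau$ it experiments if $\Lambda_{t-1}<x_t$, stays if $\Lambda_{t-1}>x_t$, and tosses a private coin at equality. The cutoff $x_t\in[-\infty,\infty)$ and the coin are chosen so that a surviving firm stays with scenario-2 probability exactly $e^{-\rho/n}$. Thus

$$
q=q^*,\qquad Q^2_t=e^{-\rho(t-\tau+1)}\qquad(\tau\le t\le T). \tag{4.4}
$$

Call a private history, including the coin, *low* if the rule experiments there. Let $\bar o_t$ be the odds (4.1) at $\Lambda_{t-1}=x_t$. Low histories have odds at most $\bar o_t$, and the others have odds at least $\bar o_t$.

Let $\mathcal G_t$ be the continuation game that starts in period $t$ after all firms have followed the trimming rule and stayed. Call an equilibrium of $\mathcal G_t$ *good* if it is symmetric, ignores the period-$t$ device draw, and has $q\ge q^*$ in period $t$. The next lemma lets us avoid solving the end of the game.

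**Lemma 4.1.** Let $\tau\le t\le T$, and suppose $\mathcal G_t$ has no good equilibrium. Then $\bar o_t\le K$. If $t<T$, then $\mathcal G_{t+1}$ has no good equilibrium either.

*Proof.* Restrict $\mathcal G_t$ by removing the device and allowing experiments in period $t$ only at low histories. Later choices are unrestricted.

The restricted game has a symmetric equilibrium. To see this, describe a strategy by the conditional probabilities of having stayed through each period. These form a nonincreasing adapted process with values in $[0,1]$. The permitted processes form a convex weak\* compact set in $L^\infty(\mathbb P_1+\mathbb P_2)$. The attainable vectors of survival probabilities in the two scenarios therefore form a convex compact subset of a Euclidean space. A firm's payoff is affine in its own vector and jointly continuous in all the vectors, so Kakutani's theorem applies. Assigning best replies at private histories of probability zero changes no survival probability.

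Let $G$ be the period-$t$ gain function in this equilibrium. The restriction ensures $q\ge q^*$. If $G(\bar o_t)\ge0$, then by monotonicity every firm that is forced to stay is willing to stay. The equilibrium would then be a good equilibrium of $\mathcal G_t$. Hence $G(\bar o_t)<0$, and Lemma 3.1 gives $\bar o_t\le K$.

Monotonicity also gives $G<0$ at every low history. Period-$t$ play is therefore exactly the trimming rule. If $t<T$, later play is a symmetric equilibrium $\sigma$ of $\mathcal G_{t+1}$.

Suppose $\mathcal G_{t+1}$ had a good equilibrium $\sigma'$. Let $G'$ be the gain function when rivals trim in period $t$ and then play $\sigma'$. Under $\sigma'$ we have $W_{t+1}\ge bq^*$. By Lemma 3.1 and (4.2),

$$
G'(\bar o_t)\ge q^*(a+bq^*)-c(1-q^*)-bq^*=0.
$$

Choose $\lambda\in(0,1]$ with $\lambda G'(\bar o_t)+(1-\lambda)G(\bar o_t)=0$. Let the firms trim in period $t$, and let the next device draw select $\sigma'$ with probability $\lambda$ and $\sigma$ otherwise.

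The draw is seen before the next decision, so the period-$t$ gain function is $\lambda G'+(1-\lambda)G$. It is nondecreasing and vanishes at $\bar o_t$, so trimming is optimal. This is a good equilibrium of $\mathcal G_t$, a contradiction. □

We also need to know that experiments are rare in scenario 1.

**Lemma 4.2.** Suppose that, in a symmetric profile, no firm experiments before $\tau$ or at odds above $K$. Then, for every sequence of device draws,
$$
(S^1_T)^N\ge1-N\,(1+K/o_0)\,e^{(\tau-1)\psi(1/2)}.
$$

*Proof.* Let $A_t$ be the event that a given firm's strategy first experiments in period $t$, and let $B=\{\Lambda_{\tau-1}>0\}$. The bound on the odds and (4.1) give
$$Q^1_{t-1}\,\mathbb P_1(A_t\cap B)\le (K/o_0)\,\mathbb P_2(A_t\cap B).$$
Therefore
$$
1-(S_T^1)^N\le N\sum_tQ^1_{t-1}\,\mathbb P_1(A_t)\le N\big[\mathbb P_1(B^c)+(K/o_0)\,\mathbb P_2(B)\big].
$$
Markov's inequality, applied to $e^{-\Lambda_{\tau-1}/2}$ and to $e^{\Lambda_{\tau-1}/2}$, bounds each of the last two probabilities by $e^{(\tau-1)\psi(1/2)}$. □

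We use Cramér's theorem in its one-sided form, which needs no moment assumption (see Cerf and Petit [2011]). For every real $x$,

$$
\lim_{L\to\infty}\frac1L\log\mathbb P_2(\Lambda_L\ge Lx)=\inf_{s>0}\,[\psi(s)-sx]. \tag{4.5}
$$

An atom of $\ell$ at $-\infty$ is covered by conditioning on all the terms being finite.

**Proposition 4.3.** Let $0<\alpha<1-r/\rho$. For all large $T$ there is a symmetric equilibrium in which $D\ge\alpha T$ surely. If $F_1$ and $F_2$ are mutually absolutely continuous, it is a perfect Bayesian equilibrium in which Bayes' rule determines all beliefs.

*Proof.* Let $\tau=\lceil\alpha T\rceil+1$. We first show that $\mathcal G_\tau$ has a good equilibrium.

Suppose not. By Lemma 4.1, $\bar o_t\le K$ for all $t\in[\tau,T]$. Lemma 4.2 then applies to the trimming rule and gives $Q^1_{t-1}\ge1/2$ for large $T$. By (4.1) and (4.4),

$$
x_t\le\log(2K/o_0)-\rho(t-\tau). \tag{4.6}
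$$

We will show that cutoffs this low leave too many survivors. Put $C=\rho+|\log(2K/o_0)|$.

**Claim 1.** $x_t\le C-r(t-1)$ for all $t\in[\tau,T]$.

*Proof of Claim 1.* We may assume that $x_t$ is finite. Every survivor of period $t$ has $\Lambda_{t-1}\ge x_t$. Hence, for $s>0$,
$$
e^{-\rho(t-\tau+1)/n}=S^2_t\le e^{-sx_t+(t-1)\psi(s)},
$$
which gives $nsx_t\le\rho(t-\tau+1)+n(t-1)\psi(s)$. Adding (4.6) yields
$$(1+ns)\,x_t\le C+n(t-1)\psi(s).$$
Divide by $1+ns$ and optimize over $s$. †

**Claim 2.** For every $r'>r$ there are constants $k$ and $c'>0$, independent of $T$, such that
$$
\mathbb P_2\big(\Lambda_j>C-rj\ \text{ for all }k\le j\le T\big)\ge c'e^{-r'T/n}.
$$

*Proof of Claim 2.* By (4.3), $\psi(s)+sr\ge-r/n$ for all $s>0$. By (4.5), some $L$ satisfies $\mathbb P_2(\Lambda_L\ge-rL)>e^{-r'L/n}$. For a large enough $M>0$, it follows that
$$
\mathbb P_2\Big(\Lambda_L\ge-rL,\ \min_{j\le L}\Lambda_j\ge-M\Big)\ge e^{-r'L/n}.
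$$
Choose an integer $k$ with $rk>C+M$. Require the first $k$ observations to have $\ell\ge0$. Require each of the next $\lceil T/L\rceil$ blocks of $L$ observations to satisfy the displayed event. Then, for $k\le j\le T$,
$$\Lambda_j\ge-r(j-k)-M>C-rj.$$
These requirements hold with probability at least $F_2(\ell\ge0)^k\,e^{-r'(T+L)/n}$. †

Choose $r<r'<\rho(1-\alpha)$. Once $\tau-1\ge k$, the paths in Claim 2 survive every cutoff, so
$$
e^{-\rho(T-\tau+1)/n}=S_T^2\ge c'e^{-r'T/n}.
$$
This fails for large $T$. Hence $\mathcal G_\tau$ has a good equilibrium.

Let all firms stay before $\tau$ and then play that equilibrium. We have $W_\tau\ge bq^*>b-a$. For $t<\tau$ we have $q=1$, so backward induction gives $\Gamma=a+W_{t+1}-b>0$ and $W_t>b$. By Lemma 3.1, every firm prefers to stay before $\tau$, whatever its sales. The profile is an equilibrium.

Finally, Lemma 4.2 gives $S^1_T>0$ in this equilibrium. Under mutual absolute continuity we also have $S^2_T>0$, so (4.1) applies at every history. □

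### 4.3 The Maximal Duration

The converse holds because reputation cannot grow faster than $\rho$ while almost all firms are convinced of scenario 2.

**Proposition 4.4.** Let $0<\alpha\le1$ and $\alpha>1-r/\rho$. There is an $\varepsilon>0$ such that, for all large $T$, every symmetric equilibrium satisfies
$$\mathbb P_2(D\ge\alpha T)\le e^{-\varepsilon T}.$$
For $N=2$ the same bound holds in every equilibrium that ignores the device, symmetric or not.

*Proof.* We first fix the constants. Let $\tau=\lceil\alpha T\rceil$ and $\kappa=c/q^*$. Choose $r'$ with $\rho(1-\alpha)<r'<r$. Choose $0<\delta<\frac12\min\{c,b-a\}$ so small that
$$\rho':=-\log(q^*-\delta/\kappa)\quad\text{satisfies}\quad\rho'(1-\alpha)<r'.$$
By (4.3), some $s>0$ has $\beta:=-\psi(s)-r'(s+1/n)>0$. Finally, choose $0<\varepsilon<\alpha\beta$ so small that

$$
r't-\rho'(t-\tau)\ge2\varepsilon T\qquad(\tau\le t\le T). \tag{4.7}
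$$

This is possible because the left side is affine in $t$ and is at least a positive multiple of $T$ at both endpoints.

Call a public history in period $t\in[\tau,T]$ *regular* if $Q^2_{i,t-1}\ge e^{-r't}$ for every $i$. In both classes of equilibria this implies $S^2_{i,t-1}\ge e^{-r't/n}$ for every $i$. Call a history a *collapse* if every firm stays there with scenario-2 probability at most $e^{-\varepsilon T}$. At a collapse, $W_{i,t}\le(a+\bar W)e^{-\varepsilon T}$ for all $i$.

**Claim 1.** For large $T$, a regular history is either a collapse or has $\Gamma_i\ge-\delta$ for every $i$.

*Proof of Claim 1.* Suppose $\Gamma_i<-\delta$. By Lemma 3.1, firm $i$ stays only if its odds exceed $\eta:=\delta/(u+v)$. By (4.1), this requires $e^{\Lambda_{t-1}}>(\eta/o_0)e^{-r't}$. By Markov's inequality, its conditional probability of staying is at most
$$
\frac{(o_0/\eta)^s\,e^{sr't+(t-1)\psi(s)}}{e^{-r't/n}}=(o_0/\eta)^s\,e^{-\psi(s)}\,e^{-\beta t}\le e^{-\varepsilon T}.
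$$
Every other firm $j$ then has $q_j\le e^{-\varepsilon T}$, and so $\Gamma_j\le q_j(a+\bar W)-c(1-q_j)<-\delta$. The same bound therefore applies to $j$. †

**Claim 2.** If a firm has $\Gamma\ge-\delta$, then
$$
\mathbb E_2W_{t+1}\ge b-a-\delta\qquad\text{and}\qquad q\,(\mathbb E_2W_{t+1}+\kappa)\ge e^{-\rho'}(W_t+\kappa).
$$

*Proof of Claim 2.* Since $\delta<c$, we have $q>0$ and
$$q\,(a+\mathbb E_2W_{t+1}-b)\ge c(1-q)-\delta\ge-\delta q.$$
This gives the first inequality. Equation (4.2) can be written as $a+c-\kappa=b(1-q^*)$. Using $R\ge W_t-\delta$ and $bq\le W_t$, we obtain
$$
q\,(\mathbb E_2W_{t+1}+\kappa)=R+c-bq(1-q^*)\ge q^*(W_t+\kappa)-\delta\ge e^{-\rho'}(W_t+\kappa).\quad†
$$

Suppose some history in period $\tau$ is not a collapse and has $Q^2_{i,\tau-1}\ge e^{-\varepsilon T}$ for all $i$. It is regular by (4.7). We extend it one period at a time through regular histories that are not collapses.

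Given such a history in period $t<T$, choose the next device draw so that $W_{i,t+1}\ge\mathbb E_2W_{i,t+1}$ for all $i$. In a symmetric equilibrium this is possible because the values coincide. Without the device it is automatic. Multiplying the inequalities of Claim 2 along the path gives, for large $T$,
$$
Q^2_{i,t}\ge e^{-\varepsilon T}\,e^{-\rho'(t+1-\tau)}\,\frac{\kappa}{\bar W+\kappa}\ge e^{-r'(t+1)},
$$
where the last step uses (4.7). The new history is therefore regular. It is not a collapse, because $W_{i,t+1}\ge b-a-\delta$.

In period $T$, the two claims give $0=W_{T+1}\ge b-a-\delta$, a contradiction. Hence every history in period $\tau$ is a collapse or has $Q^2_{i,\tau-1}<e^{-\varepsilon T}$ for some $i$. In either case $\prod_iS^2_{i,\tau}\le e^{-\varepsilon T}$. Averaging over the device draws completes the proof. □

Propositions 4.3 and 4.4 prove the first main result.

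**Theorem 4.5 (Private sales).** Under (3.2), for every interior prior, the symmetric equilibria of Model 1 with public randomization have collusive share
$$
\alpha_{\mathrm{priv}}=\Big(1-\frac r\rho\Big)^+ .
$$

### 4.4 Managerial Implications

Consider the signals of Stern and Birge with a constant probability $\gamma\in(0,1)$ of an uninformative observation. Under scenario 2, $\ell$ equals $0$ with probability $\gamma$ and $-\infty$ otherwise. For $N=2$ this gives $r=-\log\gamma$ and
$$
\alpha_{\mathrm{priv}}=\Big(1-\frac{\log\gamma}{\log q^*}\Big)^+.
$$
Their condition for collusion up to the last period is $\gamma^{T-1}>(b-a)/b$, together with a favorable prior. A positive share of collusion requires only $\gamma>q^*$.

Collusion also outlasts the uncertainty that supports it. In the equilibrium of Proposition 4.3, actions convey nothing before $\tau$. Fix $\eta>0$, and let $E$ be the event that $\theta=2$ and all firms' odds are below $\eta$ in period $t\le\tau$. Then $\mathbb P_2(E)\to1$ exponentially in $t$. On $E$, every firm assigns $E$ probability at least $\mathbb P_2(E)/(1+\eta)$. The prisoner's dilemma is thus approximate common knowledge in the sense of Monderer and Samet [1989], yet nobody cuts price. In this game, evidence that firms understand demand does not show that their prices are competitive.

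Finally, learning can help the firms. With a low prior and uninformative sales, Proposition 3.2 rules out even one period of collusion. With the same prior and a small positive $r$, collusion can fill almost all of a long season. Noisy sales create the misled firms that the others imitate.

## 5 Model 2: Collusion with disclosed sales

### 5.1 Model

All sales are now published after each period. In this section $F_1$ and $F_2$ are distinct and mutually absolutely continuous, and the divergence $I:=-\mathbb E_2\ell$ is finite. Put
$$
\xi_t=\sum_i\ell(y_{it}),\qquad Z_j=\xi_1+\dots+\xi_j,\qquad m=NI.
$$
At every history the firms share the log odds $X_t=\log o_0+Z_{t-1}$, which drift at rate $-m$ in scenario 2. Equilibrium now means subgame perfect equilibrium.

For a speed $d\ge0$ and a starting point $y\in\mathbb R$, define
$$
\nu_y=\inf\{j\ge0:\ y+Z_j-jd<0\},\qquad h(d)=\mathbb E_2\nu_0.
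$$
Thus $h(d)$ is the expected time for which the log odds keep up with a target rising at speed $d$. Every $\mathbb E_2\nu_y$ is finite, because
$$\mathbb P_2(\nu_y>j)\le\mathbb P_2(Z_j\ge-y)\le e^{y/2+jN\psi(1/2)}.$$
The Sparre Andersen–Spitzer identity (Feller [1971], Section XII.7) states that

$$
\log h(d)=\sum_{j\ge1}\frac1j\,\mathbb P_2(Z_j\ge jd). \tag{5.1}
$$

The function $h$ is nonincreasing and tends to $1$ as $d\to\infty$. Define

$$
d^*=\sup\Big\{d>0:\ \sum_{j\ge1}\frac1j\,\mathbb P_2(Z_j\ge jd)\ge\log\frac ba\Big\}, \tag{5.2}
$$

with $d^*=0$ if the set is empty.

**Lemma 5.1.** We have $h(d)>b/a$ for $0<d<d^*$, and $h(d)<b/a$ for $d>d^*$.

*Proof.* The second statement follows from (5.2). For the first, choose $d'>d$ with $h(d')\ge b/a>1$. The scenario-2 support of $\xi_1$ then contains a point at or above $d'$. It also contains a negative point, since the mean is $-m$. Some average of these two points with rational weights lies in $(d,d')$. Hence $\mathbb P_2(jd\le Z_j<jd')>0$ for some $j$, and (5.1) gives $h(d)>h(d')$. □

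### 5.2 Collusion above a Moving Boundary

**Proposition 5.2.** For each $T$ there is a symmetric Markov perfect equilibrium that ignores the device. These equilibria can be chosen so that $\mathbb P_2(D\ge\alpha T)\to1$ for every $\alpha<d^*/(d^*+m)$.

*Proof.* We construct the equilibrium backward. Given the current odds and later play, a firm's gain from staying has the form $qG_1+(1-q)G_0$. If $G_1\ge0$, let all firms stay. If $G_1<0$ and $G_0\le0$, let all experiment. Otherwise let each stay with probability $q^{1/(N-1)}$, where $q$ makes the gain zero.

Write $W_t(x)$ for the informed value at log odds $x$. By Lemma 3.1, all firms stay if either

$$
x>\log K\qquad\text{or}\qquad a+\mathbb E_2W_{t+1}(x+\xi_t)\ge b. \tag{5.3}
$$

There is nothing more to prove if $d^*=0$. Otherwise fix $0<d<d^*$. By Lemma 5.1, some integer $L$ satisfies $a\,\mathbb E_2\min\{\nu_0,L\}\ge b$. Define
$$\varphi(y)=a\,\mathbb E_2\min\{\nu_y,L\}.$$
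Then $\varphi\le aL$, and $\varphi$ vanishes for $y<0$. Conditioning on the first step gives

$$
b\le\varphi(y)\le a+\mathbb E_2\varphi(y+\xi_1-d)\qquad(y\ge0). \tag{5.4}
$$

Let $t_0=T-2L+1$. Choose $\hat x$, independent of $T$, so that log odds starting from $\hat x$ remain above $\log K$ for $2L$ periods with scenario-2 probability at least $1/2$. The informed firm can stay while the log odds exceed $\log K$ and experiment otherwise. By (5.3), it is never undercut while staying. Hence $W_{t_0}(x)\ge aL$ for $x\ge\hat x$.

Put $B_t=\hat x-d(t_0-t)$. We claim that $W_t(x)\ge\varphi(x-B_t)$ for all $t\le t_0$. This has been shown for $t=t_0$, and it is trivial when $x<B_t$. If $t<t_0$ and $x\ge B_t$, the induction hypothesis and (5.4) give
$$
a+\mathbb E_2W_{t+1}(x+\xi_t)\ge a+\mathbb E_2\varphi(x-B_t+\xi_t-d)\ge\varphi(x-B_t)\ge b.
$$
All firms then stay by (5.3), and $W_t(x)$ equals the left side. This proves the claim.

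In particular, nobody experiments before $t_0$ while $X_t\ge B_t$. By the strong law of large numbers, in scenario 2,

$$
X_t-B_t=d(T-t)-mt+o(T)\quad\text{uniformly in }t\le T. \tag{5.5}
$$

Hence $\mathbb P_2(D\ge\alpha T)\to1$ for $\alpha<d/(d+m)$. The equilibrium does not depend on $d$, so we may let $d\uparrow d^*$. □

**Proposition 5.3.** For every $d>d^*$ there is a constant $C$ with the following property. For every $T$ and every subgame perfect equilibrium, all firms experiment whenever $X_t<-C-d(T-t)$.

*Proof.* By Lemma 5.1, choose $0<\delta<c$ with $(a+\delta)h(d)<b$. Define
$$
\chi(y)=(a+\delta)\,\mathbb E_2\nu_y,\qquad U(y)=a+\mathbb E_2\chi(y+\xi_1-d).
$$
Both functions are nondecreasing. For $y\ge0$ we have $U(y)+\delta=\chi(y)$. For $y<0$ we have $U(y)+\delta\le\chi(0)<b$.

Since $\nu_y\to\infty$ as $y\to\infty$, some $y_0\ge0$ has $\chi(y_0)\ge b$. Choose $C$ with $(u+v)e^{y_0-C}<\delta$, and put $B_t=-C-d(T-t)$.

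We show by backward induction that $W_{i,t}\le\chi(X_t-B_t)$ for every firm and every public history. This holds at $T+1$. In period $t$, let $y=X_t-B_t$. The induction hypothesis gives $a+\mathbb E_2W_{i,t+1}\le U(y)$. There are two cases.

If $U(y)+\delta\ge b$, then $y\ge0$. By (3.1),
$$W_{i,t}\le\max\{b,U(y)\}\le U(y)+\delta=\chi(y).$$

If $U(y)+\delta<b$, then $y<y_0$, so the odds are below $e^{y_0-C}$. Every firm has
$$\Gamma_i\le q_i\,(U(y)-b)-c(1-q_i)\le-\delta.$$
By Lemma 3.1, every firm strictly prefers to experiment. Hence $q_i=0$ and $W_{i,t}=0$ for all $i$.

This completes the induction. The second case applies whenever $y<0$, which proves the proposition. □

**Theorem 5.4 (Disclosed sales).** Let $F_1\ne F_2$ be mutually absolutely continuous, with $I<\infty$. For every interior prior, the subgame perfect equilibria of Model 2 have collusive share
$$
\alpha_{\mathrm{pub}}=\frac{d^*}{d^*+m}.
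$$
The share is the same for symmetric equilibria, with or without public randomization.

*Proof.* Proposition 5.2 gives the lower bound. If $\alpha_{\mathrm{pub}}<\alpha\le1$, choose $d>d^*$ with $\alpha>d/(d+m)$. The boundary in Proposition 5.3 also satisfies (5.5). With scenario-2 probability tending to one, the log odds in period $\lceil\alpha T\rceil$ lie below it. On that event $D<\alpha T$ in every equilibrium. □

### 5.3 Implications for Disclosure

We now compare the two shares under the assumptions of Theorem 5.4.

**Corollary 5.5.** Fix the payoffs and the sales distributions. Then $\alpha_{\mathrm{priv}}\ge1-I/\rho$ for every $N$, while $\alpha_{\mathrm{pub}}=0$ whenever $e^{N\psi(1/2)}<1-a/b$.

*Proof.* Jensen's inequality gives $-\psi(s)\le sI$, so $r\le I$. With $z=e^{N\psi(1/2)}$ we have $\mathbb P_2(Z_j\ge jd)\le z^j$ for $d\ge0$. By (5.1), $h(d)\le1/(1-z)<b/a$. □

An industry's total information grows with its size, but under privacy the exponent $r$ never exceeds the information of a single firm.

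**Corollary 5.6.** Let $F_\theta$ be normal with mean $\mu_\theta$ and variance $\sigma^2$, so that $I=(\mu_1-\mu_2)^2/(2\sigma^2)$. Let $\Phi$ be the standard normal distribution function, and let $w>0$ solve $\sum_{j\ge1}\Phi(-w\sqrt j)/j=\log(b/a)$. Then
$$
\alpha_{\mathrm{priv}}=\Big(1-\frac I\rho\cdot\frac{\sqrt N-1}{\sqrt N+1}\Big)^+,\qquad
\alpha_{\mathrm{pub}}=\Big(1-\frac1w\sqrt{\frac{NI}2}\Big)^+ .
$$
For fixed payoffs and $N$, disclosure strictly lowers the share when $I$ is small enough. If $NI<2w^2$, disclosure strictly raises it when $c$ is large enough.

*Proof.* Here $\psi(s)=-Is(1-s)$. The supremum in (4.3) is attained at $s=1/(\sqrt N+1)$, which gives the first formula.

In scenario 2, $\xi_1$ is normal with mean $-m$ and variance $2m$. Thus
$$\mathbb P_2(Z_j\ge jd)=\Phi\Big(-\frac{(d+m)\sqrt j}{\sqrt{2m}}\Big),$$
and $d^*=(w\sqrt{2m}-m)^+$. This gives the second formula.

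The comparison for small $I$ follows from the two formulas. For the last statement, $w$ does not depend on $c$, while (4.2) gives $1-q^*\le a/c$. Hence $\rho\to0$ as $c\to\infty$. □

For example, take $N=2$, $a=c=1$, $b=2$ and $I=0.2$. Then $\rho=\frac12\log2$ and $w\approx0.46$. Collusion can fill about 90 percent of a long season with private sales, and about 3 percent with disclosed sales.

The reversal for large $c$ arises because firms with private sales must risk being undercut in order to build a reputation. With disclosed sales they can end the arrangement together.

## 6 Conclusion

This paper determines the maximal duration of collusion in a two-price game where sales gradually reveal demand and any experiment reveals it at once. Exponentially fast learning need not restore competition. With private sales, the duration over symmetric equilibria with public randomization is set by the ratio of a learning exponent to a reputation rate. With disclosed sales, the duration over all subgame perfect equilibria is set by the fluctuations of the public likelihood ratio. Whether disclosure shortens collusion depends on the number of firms, the precision of sales data and the cost of being undercut.

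Several questions remain open. Our private-sales construction uses public randomization, and the matching upper bound covers asymmetric equilibria only for two firms without the device. Partial disclosure, which would combine the two mechanisms, is not treated. Nor are experiments that reveal demand only gradually, or larger price sets that let firms choose how quickly they learn.
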